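# A short proof of the bootstrap approximation of the tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Qi [J. Multivariate Anal. 99 (2008) 1807–1824] coupled the bootstrap version of the bivariate tail empirical distribution function with the same estimator computed from an independent sample, and gave an almost sure rate. We prove their theorem by a short, self-contained argument. The plane is cut into strips, the strips are laid end to end, and the bootstrap sample is defined by the quantile transformation on the resulting line. The only probability inequality needed is Bernstein's. We assume their second-order condition and bounded second derivatives of the tail dependence function near a compact subset of the open quadrant. On that set, the term $(\log n)^{3/5}m^{-1/10}$ in their rate improves to $(\log n)^{5/8}m^{-1/8}$. Here $n$ is the sample size and the intermediate sequence $m$ satisfies $m/n\to0$ and $m/\log n\to\infty$.

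*AMS 2000 subject classifications:* 62G32; 62G09

*Keywords:* Bootstrap; Coupling; Quantile transformation; Tail dependence function; Tail empirical process

## 1. Introduction

Let $\mathbf X_i=(X_i^{(1)},X_i^{(2)})^{\mathrm T}$, $i\ge1$, be independent random vectors with distribution function $F$, whose margins $F_1$ and $F_2$ are continuous. Write $F_j^-(p)=\inf\{u:F_j(u)\ge p\}$. The dependence between large values of the two coordinates is described by the tail dependence function

$$
l(x)=\lim_{t\downarrow0}L_t(x),\qquad L_t(x)=t^{-1}\{1-F(F_1^-(1-tx_1),F_2^-(1-tx_2))\},\tag{1.1}
$$

where $x=(x_1,x_2)\in[0,\infty)^2$. This function is homogeneous of degree one, and it is nondecreasing and 1-Lipschitz in each variable. Its standard estimator is the tail empirical distribution function

$$
\hat l_n(x)=\frac1m\sum_{i=1}^nI\Big(X_i^{(1)}>F_{n1}^-\big(1-\tfrac mnx_1\big)\ \text{ or }\ X_i^{(2)}>F_{n2}^-\big(1-\tfrac mnx_2\big)\Big).\tag{1.2}
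$$

Here $F_{n1},F_{n2}$ are the marginal empirical distribution functions, and the integers $m=m(n)$ satisfy $m\to\infty$ and $m/n\to0$.

The Gaussian limit of $\sqrt m(\hat l_n-l)$ involves $l$ and its derivatives (Huang [11], Schmidt and Stadtmüller [14]), which makes the bootstrap a natural tool for confidence bands. Peng and Qi [13] justified it by constructing a bootstrap process that is almost surely close to an independent copy of $\sqrt m(\hat l_n-l)$. Their proof uses the mapping of Chen and Lo [8] on nested dyadic partitions and an oscillation inequality of Einmahl and Ruymgaart [10]. It proceeds through seven lemmas and Bahadur–Kiefer representations of tail quantile processes. We know of no other proof of their theorem.

Among related results, Bücher and Dette [6] proved the consistency of multiplier bootstraps for tail copulas, and Bücher et al. [5] gave non-asymptotic linearizations of the empirical tail dependence function. Cattaneo et al. [7] coupled bootstrapped sums and empirical processes with independent copies by Lindeberg's method and Strassen's theorem. None of these results is used below.

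In this paper we simplify the proof of [13] in two ways. First, the bootstrap sample is given by one explicit formula: sort the data along vertical strips and apply the one-dimensional quantile transformation. No nested partitions or existence theorem are needed. Second, we trap the estimator between two explicit tail counts. No quantile process has to be studied, and one calculation covers the original, independent and bootstrap samples, ties included.

The ingredients have precedents. Making the bootstrap sample a function of an independent sample, and bounding the error through the probability that two indicators disagree, is the idea of Chen and Lo [8] that was used in [13]. The quantile coupling for the univariate bootstrap is classical (Bickel and Freedman [2], Csörgő and Mason [9]). Reduction to one dimension through a partition is familiar from Gaussian approximation of empirical processes (Borisov [4], Massart [12]). The linear expansion of $\hat l_n$ goes back to [11], and bracketing a sample quantile is a standard device found in Bahadur [1].

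The theorem is stated in Section 2 and proved in Section 3. Three routine estimates are verified in the Appendix.

## 2. Main results

As in [13], we assume that there is a function $A$, regularly varying at zero with $A(t)\to0$, such that

$$
\lim_{t\downarrow0}\frac{L_t(x)-l(x)}{A(t)}=c(x)\quad\text{uniformly on }\Theta=\{x\in[0,\infty)^2:|x|=1\}\tag{2.1}
$$

for some real-valued function $c$.

Let $B\subset(0,\infty)^2$ be compact, and let $l_1,l_2$ be the partial derivatives of $l$. In [13], $l$ is assumed to have continuous first derivatives and bounded second derivatives on $B$. We understand the latter bound, as usual, to hold on a neighbourhood of $B$; see also Remark 2. Here, as in [13], it enters only through Taylor's formula, so we assume just that

$$
l(y)=l(x)+\sum_{j=1}^2l_j(x)(y_j-x_j)+O(|y-x|^2)\quad\text{as }|y-x|\to0,\text{ uniformly in }x\in B.\tag{2.2}
$$

Let $\{\mathbf X_i',i\ge1\}$ be an independent copy of $\{\mathbf X_i,i\ge1\}$. Write $P^\omega$ and $E^\omega$ for probability and expectation given the data $\{\mathbf X_i\}$. A *bootstrap sample* consists of vectors $\mathbf X_1^*,\dots,\mathbf X_n^*$ which, under $P^\omega$, are independent and uniformly distributed over $\mathbf X_1,\dots,\mathbf X_n$. The estimator (1.2) computed from the first $n$ vectors of the copy is denoted by $\hat l_n'$, and that computed from the bootstrap sample by $\hat l_n^*$.

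**Theorem 2.1.** *Assume (2.1) and (2.2), and let $m/n\to0$ and $m/\log n\to\infty$. Then there are bootstrap samples of the form $\mathbf X_i^*=g_n(\mathbf X_i')$, $1\le i\le n$, with $g_n$ determined by $F$, $B$, $m$ and $\mathbf X_1,\dots,\mathbf X_n$, such that almost surely*

$$
\sup_{x\in B}\Big|\sqrt m\big(\hat l_n^*(x)-\hat l_n(x)\big)-\sqrt m\big(\hat l_n'(x)-l(x)\big)\Big|=O\Big(\sqrt m\,\Big|A\Big(\frac mn\Big)\Big|+\frac{(\log n)^{5/8}}{m^{1/8}}\Big).
$$

**Remark 1.** Since

$$
\frac{(\log n)^{5/8}}{m^{1/8}}=\frac{(\log n)^{3/5}}{m^{1/10}}\Big(\frac{\log n}{m}\Big)^{1/40},
$$

this contains Theorem 2.1 of [13], where the second term of the bound is $(\log n)^{3/5}m^{-1/10}$. The conditions $m/(\log n)^6\to\infty$ and $\sqrt mA(m/n)\to0$ imposed there are not needed for the bound, although they ensure that it tends to zero. No smoothness of $l$ away from $B$ is needed either. This matters because, as observed in [6], first derivatives that are continuous on the whole closed quadrant occur only for $l(x)=x_1+x_2$.

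**Remark 2.** Let $l$ be continuously differentiable on $(0,\infty)^2$, and let $B$ have finitely many connected components, as do the arcs used for confidence bands in [13]. Then (2.2) holds even if the second derivatives are only assumed to exist and be bounded at the points of $B$.

Indeed, homogeneity gives $\nabla l(x)=h(x_1/x_2)$ for a continuous function $h$. The ratios $x_1/x_2$, $x\in B$, form a finite union $J$ of compact intervals, on which $h'$ exists and is bounded. The mean value theorem on these intervals and differentiability at their finitely many endpoints give $|h(u')-h(u)|=O(|u'-u|)$ as $u'-u\to0$, uniformly in $u\in J$. Integrating $\nabla l$ from $x$ to $y$ gives (2.2).

## 3. Proofs

We first fix the notation and state the estimates whose proofs are in the Appendix. Put

$$
t_n=m/n,\qquad \varepsilon=(m^{-1}\log n)^{1/2},\qquad \delta=\varepsilon^{5/4},
$$

so that $\varepsilon\to0$. Fix $T$ with $B\subset(0,T)^2$, and take $n\ge3$ so large that $1/t_n>T$. For the remaining $n$ the bootstrap sample is immaterial. The constant $C$ and those implied by $O(\cdot)$ are nonrandom. "Eventually" means almost surely for all sufficiently large $n$.

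Set

$$
\mathbf Z_i=t_n^{-1}\big(1-F_1(X_i^{(1)}),\,1-F_2(X_i^{(2)})\big),
$$

and define $\mathbf Z_i'$ and $\mathbf Z_i^*$ likewise. These points lie almost surely in $Q=(0,1/t_n]^2$. On $Q$ consider the measures

$$
\mu(D)=t_n^{-1}P(\mathbf Z_1\in D),\qquad \mu_n(D)=\frac1m\sum_{i=1}^nI(\mathbf Z_i\in D),
$$

and the analogues $\mu_n',\mu_n^*$ of $\mu_n$. Both margins of $\mu$ are Lebesgue measure on $(0,1/t_n]$. For $x\in[0,T]^2$ let

$$
R_x=\{z\in Q:z_1\le x_1\text{ or }z_2\le x_2\},\qquad G_n(x)=\mu_n(R_x)-\mu(R_x).
$$

Define $G_n'$ and $G_n^*$ by replacing $\mu_n$ with $\mu_n'$ and $\mu_n^*$. Thus all three processes are centred at $\mu$.

The first estimate is a form of Bernstein's inequality. If $\xi_1,\dots,\xi_n$ are i.i.d., $|\xi_i|\le1$ and $v=t_n^{-1}E\xi_1^2$, then

$$
P\Big(\Big|\frac1m\sum_{i=1}^n(\xi_i-E\xi_i)\Big|>10\varepsilon(\sqrt v+\varepsilon)\Big)\le2n^{-6}.\tag{3.1}
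$$

The second holds for any choice of bootstrap samples. Eventually, for each $\nu\in\{\mu_n,\mu_n',\mu_n^*\}$ and all rectangles $D=(a,b]\times(a',b']\subset Q$,

$$
|\nu(D)-\mu(D)|\le C\varepsilon\big(\sqrt{\mu(D)}+\varepsilon\big).\tag{3.2}
$$

The third bounds the bias:

$$
\mu(R_y)=l(y)+O(|A(t_n)|)\quad\text{uniformly on compact subsets of }(0,T)^2.\tag{3.3}
$$

If $x$ and $y$ differ in only one coordinate, then $R_x$ and $R_y$ differ by a rectangle of $\mu$-measure at most $|y-x|$. Changing one coordinate at a time, we deduce from (3.2) that eventually, for each $G\in\{G_n,G_n',G_n^*\}$,

$$
|G(y)-G(x)|=O\big(\varepsilon|y-x|^{1/2}+\varepsilon^2\big)\quad\text{uniformly in }x,y\in[0,T]^2.\tag{3.4}
$$

In particular $G=O(\varepsilon)$ uniformly, because $G(0,0)=0$.

**Proof of Theorem 2.1.**

*Step 1: the bootstrap sample.* Let $K=\lceil\varepsilon^{-1/2}\rceil$, $a_k=kT/K$ for $0\le k\le K$, and $a_{K+1}=1/t_n$. Lay the vertical strips $\{a_k<z_1\le a_{k+1}\}$ of $Q$ end to end by means of

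$$
\kappa(z)=k+t_nz_2\qquad\text{if }a_k<z_1\le a_{k+1}.
$$

The distribution function $\Psi$ of $\kappa(\mathbf Z_1)$ is continuous, since the second coordinate of $\mathbf Z_1$ has no atoms. Hence the variables $U_i=\Psi(\kappa(\mathbf Z_i'))$ are independent, uniform on $(0,1)$ and independent of the data. List the data as $\mathbf X_{(1)},\dots,\mathbf X_{(n)}$ in increasing order of $\kappa(\mathbf Z_i)$, and set

$$
\mathbf X_i^*=\mathbf X_{(\lceil nU_i\rceil)},\qquad1\le i\le n.
$$

This is a bootstrap sample of the required form.

For a set $S=\{z:\kappa(z)\le s\}$ we have, almost surely,

$$
\mathbf Z_i'\in S\iff U_i\le t_n\mu(S),\qquad\mathbf Z_i^*\in S\iff U_i\le t_n\mu_n(S).
$$

Therefore

$$
t_n^{-1}E^\omega\big|I(\mathbf Z_1^*\in S)-I(\mathbf Z_1'\in S)\big|=|\mu_n(S)-\mu(S)|.\tag{3.5}
$$

*Step 2: the coupling error.* Let $W_n=G_n^*-G_n-G_n'$. We show that eventually

$$
\sup_{x\in[0,T]^2}|W_n(x)|=O(\delta).\tag{3.6}
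$$

For $0\le k\le K$ and $0\le u\le T$, the set

$$
S_{k,u}=\{\kappa\le k+t_nu\}=\big((0,a_k]\times(0,1/t_n]\big)\cup\big((a_k,a_{k+1}]\times(0,u]\big)
$$

is the union of two disjoint rectangles, each of $\mu$-measure at most $T$. By (3.2), the right-hand side of (3.5) is eventually $O(\varepsilon)$, uniformly over these sets.

Let $x=(a_r,a_q)$, $0\le r,q\le K$, be a grid point. Then

$$
I_{R_x}=I_{S_{r,0}}+\sum_{k=r}^K\big(I_{S_{k,a_q}}-I_{S_{k,0}}\big).
$$

Under $P^\omega$ the variables $\xi_i=I(\mathbf Z_i^*\in R_x)-I(\mathbf Z_i'\in R_x)$ are i.i.d., and $\xi_i^2=|\xi_i|$. Applying (3.5) to each of the at most $2K+3$ sets in the last display gives, eventually and uniformly over the grid,

$$
v:=t_n^{-1}E^\omega\xi_1^2=O(K\varepsilon)=O(\varepsilon^{1/2}).
$$

Moreover,

$$
\frac1m\sum_{i=1}^n(\xi_i-E^\omega\xi_i)=W_n(x).
$$

Apply (3.1) under $P^\omega$ and take expectations. Since $\sum_n(K+1)^2n^{-6}<\infty$, the Borel–Cantelli lemma shows that eventually

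$$
|W_n(x)|\le10\varepsilon(\sqrt v+\varepsilon)=O(\delta)
$$

at all grid points. Every point of $[0,T]^2$ lies within $2T\varepsilon^{1/2}$ of a grid point. By (3.4), $W_n$ changes by $O(\delta)$ over this distance, which proves (3.6).

*Step 3: the effect of the ranks.* Take any one of the three samples, and write $\nu$, $G$ and $\hat l$ for its measure, process and estimator. Put $G^{(1)}(s)=G(s,0)$ and $G^{(2)}(s)=G(0,s)$. The marginal distribution functions of $\nu$ are then

$$
\nu_j(s):=\nu\{z:z_j\le s\}=s+G^{(j)}(s),\qquad 0\le s\le T,
$$

and we use the first equality to define $\nu_j(s)$ for larger $s$ as well.

Let $x\in B$. The $j$th coordinate of an observation exceeds the quantile in (1.2) if and only if at most $mx_j$ members of the sample have a $j$th coordinate at least as large. This remains true when there are ties. Almost surely, passing from $\mathbf X$ to $\mathbf Z$ reverses the order in each coordinate and creates no new ties. Hence

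$$
\hat l(x)=\nu\{z:\nu_1(z_1)\le x_1\text{ or }\nu_2(z_2)\le x_2\}.\tag{3.7}
$$

Define two points $y^-$ and $y^+$ by

$$
y_j^\pm=x_j-G^{(j)}(x_j)\pm\delta,\qquad j=1,2.
$$

The following statements hold eventually, uniformly in $x\in B$. Since $|y^\pm-x|=O(\varepsilon)$, both points lie in a fixed compact subset of $(0,T)^2$, and (3.4) gives

$$
\nu_j(y_j^\pm)=x_j\pm\delta+G^{(j)}(y_j^\pm)-G^{(j)}(x_j)=x_j\pm\delta+O(\varepsilon^{3/2}).
$$

As $\varepsilon^{3/2}=o(\delta)$, it follows that $\nu_j(y_j^-)<x_j<\nu_j(y_j^+)$. By (3.7) and the monotonicity of $\nu_j$,

$$
\nu(R_{y^-})\le\hat l(x)\le\nu(R_{y^+}).
$$

By (3.3) and (3.4), the two bounds satisfy

$$
\nu(R_{y^\pm})=\mu(R_{y^\pm})+G(y^\pm)=l(y^\pm)+G(x)+O\big(|A(t_n)|+\varepsilon^{3/2}\big).
$$

Expand $l(y^\pm)$ by (2.2) and recall that $0\le l_j\le1$. Both bounds have the same expansion, so

$$
\hat l(x)=l(x)+G(x)-l_1(x)G(x_1,0)-l_2(x)G(0,x_2)+O\big(|A(t_n)|+\delta\big).\tag{3.8}
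$$

*Step 4: conclusion.* Using (3.8) for the three samples, we obtain eventually, uniformly in $x\in B$,

$$
\hat l_n^*(x)-\hat l_n(x)-\hat l_n'(x)+l(x)=W_n(x)-l_1(x)W_n(x_1,0)-l_2(x)W_n(0,x_2)+O\big(|A(t_n)|+\delta\big).
$$

By (3.6), the right-hand side is $O(|A(t_n)|+\delta)$. Since $\sqrt m\,\delta=(\log n)^{5/8}m^{-1/8}$, the theorem follows. □

## Appendix

**Proof of (3.1).** Bernstein's inequality [15, Lemma 2.2.9] states that independent centred variables with $|\eta_i|\le M$ and $\sum E\eta_i^2\le V$ satisfy

$$
P\Big(\Big|\sum\eta_i\Big|>s\Big)\le2\exp\Big\{-\frac{s^2}{2V+2Ms/3}\Big\},\qquad s>0.
$$

Put $w=\sqrt v+\varepsilon$, and take $\eta_i=\xi_i-E\xi_i$, $M=2$, $V=mw^2$ and $s=10m\varepsilon w$. Since $s\le10mw^2$, the fraction in the exponent is at least $(300/46)m\varepsilon^2\ge6\log n$. □

**Proof of (3.2).** There are at most $n^4$ rectangles with vertices in $\{0,1/m,\dots,n/m\}^2$. Apply (3.1) to their indicators, working under $P^\omega$ in the case of the bootstrap sample. By the Borel–Cantelli lemma, eventually every such rectangle $D$ satisfies

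$$
\begin{aligned}
|\nu(D)-\mu(D)|&\le10\varepsilon\big(\sqrt{\mu(D)}+\varepsilon\big),\qquad\nu\in\{\mu_n,\mu_n'\},\\
|\mu_n^*(D)-\mu_n(D)|&\le10\varepsilon\big(\sqrt{\mu_n(D)}+\varepsilon\big).
\end{aligned}
$$

The first line implies $\sqrt{\mu_n(D)}\le\sqrt{\mu(D)}+5\varepsilon$. So (3.2) holds for these rectangles and all three measures, with $C=70$.

For an arbitrary rectangle $D$, round its sides inwards and outwards to multiples of $1/m$. This gives $D^-\subset D\subset D^+$, where $D^-$ may be empty. Because $\mu$ has Lebesgue margins, $\mu(D^+\setminus D^-)\le4/m\le4\varepsilon^2$. Hence

$$
|\nu(D)-\mu(D)|\le\max_\pm|\nu(D^\pm)-\mu(D^\pm)|+4\varepsilon^2,\qquad\sqrt{\mu(D^\pm)}\le\sqrt{\mu(D)}+2\varepsilon,
$$

and (3.2) follows with a larger constant. □

**Proof of (3.3).** Continuity of the margins gives $\mu(R_y)=L_{t_n}(y)$. The functions $L_t$ and $l$ are bounded by 2 on $\Theta$, so the uniform limit $c$ in (2.1) is bounded. Thus $\sup_\Theta|L_t-l|=O(|A(t)|)$ as $t\downarrow0$. For $y=r\theta$ with $\theta\in\Theta$,

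$$
L_t(y)-l(y)=r\{L_{rt}(\theta)-l(\theta)\}.
$$

If $\rho$ is the index of regular variation of $A$, the uniform convergence theorem [3, Theorem 1.5.2] states that $A(rt)/A(t)\to r^\rho$ uniformly for $r$ in compact subsets of $(0,\infty)$. The right-hand side is therefore $O(|A(t)|)$, uniformly for such $r$. □
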